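# UPPER AND LOWER ERROR BOUNDS FOR PARABOLIC CONTROL PROBLEMS WITH TIME-DEPENDENT CONTROLS AND NO TIKHONOV TERM

Claude

*Autonomous unpublished manuscript*

**Key words.** optimal control, bang-bang control, semilinear parabolic equation, error estimates, lower bounds

**AMS subject classifications.** 35K58, 49M25, 65M15

**Abstract.** We study the implicit Euler finite element approximation of semilinear parabolic control problems with box constraints, controls depending only on time, and no Tikhonov term. For symmetric elliptic operators on convex domains, under a second order sufficient condition, we bound the errors of discrete solutions that converge weakly* and have bounded states. The bounds depend on the exponent $\gamma\in[0,1]$ of the structural assumption and on the Sobolev regularity $s\in[0,2-\gamma)$ of the actuators. They improve those of Casas, Mateos and Rösch unless $\gamma=s=0$. For $\gamma<1$ or $s=0$, we determine the exact worst-case rates over one-dimensional linear-quadratic problems with bounded targets on uniform meshes. In particular, the order $h+\sqrt\tau$ for the states is optimal. For $s=0<\gamma$, the exact rates are powers of $(h^2+\tau)|\log(h^2+\tau)|^{1/2}$, apart from one exceptional mesh ratio. This logarithm occurs even when the optimal control has a single, transversal switch.

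## 1. Introduction.

Let $\Omega$ be a bounded interval, a convex polygon or a convex polyhedron, and let $Q=\Omega\times(0,T)$. We are concerned with the problem

$$(\mathrm P)\qquad \min_{u\in U_{\rm ad}}J(u)=\int_Q L(x,t,y_u)\,dx\,dt,$$

where $U_{\rm ad}=\{u\in L^\infty(0,T)^m:\alpha_j\le u_j\le\beta_j\}$, with real numbers $\alpha_j<\beta_j$. Writing $u\cdot g=\sum_{j=1}^m u_j(t)g_j(x)$, the state $y_u$ solves

$$\partial_ty+Ay+f(x,t,y)=u\cdot g\ \text{ in }Q,\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=y_0. \tag{1.1}$$

Our assumptions are those used for the error analysis by Casas, Mateos and Rösch [3], together with the symmetry of $A$.

(A1) $Ay=-\sum_{i,j}\partial_{x_j}(a_{ij}\partial_{x_i}y)$ is uniformly elliptic, the coefficients $a_{ij}=a_{ji}$ are Lipschitz, and $y_0\in H^2(\Omega)\cap H_0^1(\Omega)$.

(A2) $f$ and $L$ are Carathéodory functions of class $C^2$ in $y$, with $f(\cdot,\cdot,0)\in L^\infty(Q)$, $L(\cdot,\cdot,0)\in L^1(Q)$ and $\partial_yf$ bounded below. For $y$ in bounded sets, and uniformly in $(x,t)$, their first and second derivatives in $y$ are bounded and uniformly continuous in $y$.

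(A3) The actuators $g_j$ belong to $L^\infty(\Omega)\setminus\{0\}$, and the sets $\{g_j\ne0\}$ are pairwise disjoint.

Let $\bar u$ be a local solution, with state $\bar y$, adjoint state $\bar\varphi$ and switching functions $\bar\psi_j(t)=\int_\Omega\bar\varphi(x,t)g_j(x)\,dx$. We fix two parameters $0\le\gamma\le1$ and $0\le s<2-\gamma$ and require, for $1\le j\le m$,

$$\operatorname{meas}\{t:|\bar\psi_j(t)|\le\delta\}\le K\delta^\gamma\quad\forall\delta>0, \tag{1.2}$$

$$g_j\in\dot H^s:=D(A^{s/2}). \tag{1.3}$$

The first condition is void for $\gamma=0$, and the second for $s=0$.

The problem is discretized with linear finite elements and implicit Euler steps. We set $\sigma=(h,\tau)$ and $\varepsilon=h^2+\tau$. Under a second order condition, it is proved in [3] that the state error is $O(h+\sqrt\tau)$. For $\gamma>0$, the control and state errors are bounded there by the powers $\gamma$ and $(1+\gamma)/2$ of $\varepsilon|\log\tau|^2$.

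Comparable estimates for time-optimal control are given in [1]. For linear equations with smooth targets, [5] analyzes a Crank–Nicolson type scheme and obtains the state error $O(h+\tau)$ without (1.2). Stationary problems are treated in [2], [6], [9], [10], and stability under perturbations in [7]. The necessity of (1.2) for rates of Tikhonov regularization is studied in [4]. We know of no lower bounds that decide whether the fractional orders or the logarithms of [3] are needed.

Our results are expressed through

$$\eta_\sigma=\begin{cases}\varepsilon\,|\log\varepsilon|^{1/2}&\text{if }s=0<\gamma\quad\text{(the logarithmic case)},\\ h^q+\tau&\text{otherwise,}\end{cases}\qquad\text{where }\ \frac2q=1-\frac{s(1-\gamma)}{2(2-\gamma)}. \tag{1.4}$$

Note that $2\le q\le4/(1+\gamma)$, and that the second inequality is strict for $\gamma<1$.

Theorem 3.1 bounds the control error by $C\eta_\sigma^\gamma$ and the state error by $C\eta_\sigma^{(1+\gamma)/2}$. It assumes the second order condition of [3] and applies to weakly* convergent discrete solutions with bounded states. In the logarithmic case, $\eta_\sigma$ has to be multiplied by $\log|\log\varepsilon|$. For $\gamma=0$ the state error is $O(h^{4/(4-s)}+\sqrt\tau)$. Thus, for characteristic functions of Lipschitz subdomains, the spatial order rises from $1$ to any number below $8/7$.

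Theorem 4.1 gives the corresponding lower bounds when $\gamma<1$ or $s=0$. In the remaining case, $\eta_\sigma=h^2+\tau$ is already the order of the scheme. The examples are tracking problems for the one-dimensional heat equation on uniform meshes, and in the logarithmic case we exclude $\tau/h^2\to1/6$. For these problems the upper bounds hold without the iterated logarithm, so the two bounds match.

Each example is one fixed problem, constructed for a prescribed sequence of meshes. Its target is bounded but rough, as (A2) permits. We make no claim of optimality for smooth targets or for a prescribed actuator.

Section 2 contains the discretization and the facts that we take from the literature. The upper bounds are proved in section 3 and the lower bounds in section 4.

## 2. Auxiliary results.

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $\|\cdot\|_Q$ and $\|\cdot\|_1$ for the norms of $L^2(Q)$ and $L^1(0,T)^m$. Constants $C,c>0$ do not depend on $\sigma$, and $h,\tau$ are always sufficiently small.

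The control $\bar u$ is assumed to satisfy the first order condition, which gives

$$J'(\bar u)(u-\bar u)=\sum_{j=1}^m\int_0^T|\bar\psi_j|\,|u_j-\bar u_j|\,dt\quad\forall u\in U_{\rm ad}. \tag{2.1}$$

Let $z_v$ be the derivative of $u\mapsto y_u$ at $\bar u$ in the direction $v$. The second order condition of [3] asks for a number $\delta_0>0$ such that

$$J''(\bar u)v^2\ge\delta_0\|z_v\|_Q^2 \tag{2.2}$$

for all $v\in L^2(0,T)^m$ with $v_j\ge0$ where $\bar u_j=\alpha_j$, $v_j\le0$ where $\bar u_j=\beta_j$, and $v_j=0$ where $|\bar\psi_j|>\delta_0$.

By [3, Remark 3.6], it implies $\frac12J'(\bar u)v+J''(\bar u+\theta v)v^2\ge c\|y_u-\bar y\|_Q^2$ for $v=u-\bar u$ and $\theta\in[0,1]$, whenever $u\in U_{\rm ad}$ and $\|y_u-\bar y\|_{L^\infty(Q)}$ is small. For such $u$, the mean value theorem yields

$$J'(u)(u-\bar u)\ge c\big(J'(\bar u)(u-\bar u)+\|y_u-\bar y\|_Q^2\big). \tag{2.3}$$

The states and adjoint states of admissible controls are uniformly bounded, and weak* convergence of controls implies uniform convergence of states [3, section 2].

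Let $Y_h\subset H_0^1(\Omega)$ be the linear finite element space on a quasi-uniform mesh, $P_h$ the $L^2$ projection onto $Y_h$, and $A_h$ the Galerkin approximation of $A$. The time cells are $I_l=(t_{l-1},t_l)$, $1\le l\le N_\tau$, with lengths $\tau_l$ and $\tau=\max\tau_l$. The discrete state equals $y_{h,l}$ on $I_l$, where

$$y_{h,l}-y_{h,l-1}+\tau_lA_hy_{h,l}=P_h\int_{I_l}\big(u\cdot g-f(\cdot,t,y_{h,l})\big)\,dt,\qquad y_{h,0}=P_hy_0 .$$

As in [3], the time partitions are quasi-uniform. Problem $(\mathrm P_\sigma)$ consists of minimizing the resulting cost $J_\sigma$ over the admissible controls that are constant on each cell. A local solution $\bar u_\sigma$ has a discrete state $\bar y_\sigma$, a discrete adjoint state $\bar\varphi_\sigma$ and switching functions $\bar\psi_{\sigma,j}=(\bar\varphi_\sigma,g_j)$. Since these are constant on each cell,

$$J_\sigma'(\bar u_\sigma)(u-\bar u_\sigma)=\sum_{j=1}^m\int_0^T\bar\psi_{\sigma,j}(u_j-\bar u_{\sigma,j})\,dt\ge0\quad\forall u\in U_{\rm ad}. \tag{2.4}$$

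For $F\in L^2(Q)$, let $SF$ solve $\partial_tz+Az=F$ with zero initial and boundary values. Let $S_hF$ and $S_\sigma F$ be its spatially discrete and fully discrete approximations, and put $D_h=A_h^{-1}P_h-A^{-1}$. We use the standard estimates (see [11], [13] and [3, (4.4)])

$$\|(S-S_\sigma)F\|_Q\le C\varepsilon\|F\|_Q,\qquad\|D_hg\|\le Ch^2\|g\|,\qquad\|y_{\bar u_\sigma}-\bar y_\sigma\|_Q\le C\varepsilon. \tag{2.5}$$

The first one also holds for the adjoints $S^*$ and $S_\sigma^*$, which solve the backward equations.

**LEMMA 2.1.** *Let $u\in U_{\rm ad}$ and $v=u-\bar u$. For every $\delta>0$ and every $\zeta\in H^1(0,T)$ with $\zeta(T)=0$,*

$$\delta\|v\|_1\le J'(\bar u)v+C\delta^{1+\gamma}, \tag{2.6}$$

$$\Big|\int_0^T\zeta v_j\,dt\Big|\le C\|\zeta'\|_{L^2(0,T)}\|S(v\cdot g)\|_Q,\qquad\|S(v\cdot g)\|_Q\le C\|y_u-\bar y\|_Q. \tag{2.7}$$

*Proof.* For (2.6), use (2.1) where $|\bar\psi_j|>\delta$ and (1.2) elsewhere.

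The $g_j$ are linearly independent, so there are $\chi_j\in D(A)$ with $(g_i,\chi_j)=\delta_{ij}$. Testing the equation of $z=S(v\cdot g)$ with $\zeta\chi_j$ gives $\int_0^T\zeta v_j\,dt=\int_Qz(\zeta A\chi_j-\zeta'\chi_j)$. This proves the first part of (2.7). The second follows from $z=y_u-\bar y+S(f(y_u)-f(\bar y))$. □

We also record that, by the spectral theorem,

$$\int_0^\infty t\|A(I+tA)^{-2}g\|^2dt=\tfrac16\|g\|^2,\qquad\int_0^\infty t\|Ae^{-tA}g\|^2dt=\tfrac14\|g\|^2, \tag{2.8}$$

and likewise for $A_h$. As in Eriksson and Johnson [8], such identities will be combined with the Cauchy–Schwarz inequality

$$\int_\delta^T|X(t)|\,dt\le\Big(\log\frac T\delta\Big)^{1/2}\Big(\int_\delta^Tt\,|X(t)|^2dt\Big)^{1/2}. \tag{2.9}$$

## 3. Error estimates for the optimal states and controls.

**THEOREM 3.1.** *Assume (A1)–(A3), and let $\bar u$ satisfy (2.1) and (2.2). Suppose that (1.2) and (1.3) hold with $0\le\gamma\le1$ and $0\le s<2-\gamma$. Let $\bar u_\sigma$ be local solutions of $(\mathrm P_\sigma)$ such that $\bar u_\sigma\overset{*}{\rightharpoonup}\bar u$ in $L^\infty(0,T)^m$ and $\{\bar y_\sigma\}$ is bounded in $L^\infty(Q)$. Then*

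$$\|\bar y_\sigma-\bar y\|_Q\le C(\Lambda_\sigma\eta_\sigma)^{\frac{1+\gamma}2},\qquad\|\bar u_\sigma-\bar u\|_1\le C(\Lambda_\sigma\eta_\sigma)^\gamma, \tag{3.1}$$

*where $\Lambda_\sigma=\log|\log\varepsilon|$ in the logarithmic case and $\Lambda_\sigma=1$ otherwise.*

The hypotheses on $\bar u_\sigma$ and $\bar y_\sigma$ are part of the setting of [3, Theorem 6.5]. The proof rests on three estimates for the linear equation. In the first two, $g$ is a single actuator and $v\in L^2(0,T)$.

**LEMMA 3.2.** *We have $\|(S_h-S_\sigma)(vg)\|_{L^1(0,T;L^2(\Omega))}\le C\tau|\log\tau|^{1/2}\|v\|_1$. If $s>0$, the logarithm can be omitted.*

*Proof.* Put $g_h=P_hg$. Both solutions are integrals of $v(t')$ against a kernel. For $t\in I_k$ and $t'\in I_l$, the kernels are

$$1_{\{t>t'\}}e^{-(t-t')A_h}g_h\qquad\text{and}\qquad1_{\{k\ge l\}}\prod_{i=l}^k(I+\tau_iA_h)^{-1}g_h .$$

They are bounded by $\|g\|$ and vanish for $t<t'-\tau$. Hence the region $\rho:=t-t'<2\tau$ contributes at most $C\tau\|v\|_1$.

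Let $\rho\ge2\tau$ and $\lambda>0$. We have $\rho\le\sum_{i=l}^k\tau_i\le\rho+2\tau$. By the concavity of the logarithm, both $e^{-\rho\lambda}$ and $\prod_{i=l}^k(1+\tau_i\lambda)^{-1}$ lie in the interval

$$\big[e^{-(\rho+2\tau)\lambda},\ (1+\tau\lambda)^{-\rho/\tau}\big].$$

If $\tau\lambda\le1$, its length is at most $\tau\lambda(2+\rho\lambda/2)e^{-\rho\lambda/2}$, because $\log(1+x)\ge x-x^2/2$. If $\tau\lambda\ge1$, its right endpoint is at most $(\tau\lambda)^{-2}2^{2-\rho/\tau}\le C(\rho\lambda)^{-2}$. In both cases the length is at most $C\tau\lambda(1+\rho\lambda)^{-2}$.

The kernels therefore differ by at most $C\tau\|A_h(I+\rho A_h)^{-2}g_h\|$. Integrating over $2\tau<\rho<T$ with (2.8) and (2.9) proves the first claim.

If $s>0$, let $\theta=\min\{s,1\}/2$. The $H^1$ stability of $P_h$ and interpolation give $\|A_h^\theta g_h\|\le C\|A^\theta g\|$. The difference of the kernels is then at most $C\tau\rho^{\theta-1}$, which is integrable. □

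For the spatial error, set $E_h(t)=e^{-tA_h}P_h-e^{-tA}$ and

$$W_h(z)=(I+zA_h^{-1}P_h)^{-1}=I-P_h+A_h(z+A_h)^{-1}P_h .$$

These operators are uniformly bounded for $|\arg z|\le3\pi/4$, and

$$(z+A_h)^{-1}P_h-(z+A)^{-1}=W_h(z)D_hA(z+A)^{-1}.$$

Let $\mathcal C$ consist of the arc $|\zeta|=1$, $|\arg\zeta|\le3\pi/4$, and the two radial rays leaving its endpoints. The Laplace inversion formula gives

$$E_h(t)=\frac1{2\pi\mathrm i\,t}\int_{\mathcal C}e^\zeta\,W_h(\zeta/t)\,D_h\,tA(\zeta+tA)^{-1}d\zeta, \tag{3.2}$$

and $E_h'(t)$ has the same representation with an additional factor $\zeta/t$. On $\mathcal C$ we have $|\zeta+x|\ge c(|\zeta|+x)$ for $x\ge0$. In the next two proofs, $r_i=2^{-i}T$.

**LEMMA 3.3.** *We have $\|(S-S_h)(vg)\|_{L^1(0,T;L^2(\Omega))}\le Ch^2|\log h|^{1/2}\log|\log h|\,\|v\|_1$.*

*Proof.* It suffices to bound $\int_0^T\|E_h(t)g\|\,dt$. Let $n$ be the first index with $r_n\le h^2$. The interval $(0,r_n)$ contributes at most $2h^2\|g\|$. By (2.9), it remains to prove

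$$\int_{r_n}^Tt\|E_h(t)g\|^2dt\le Ch^4(1+\log_2n)^2\|g\|^2. \tag{3.3}$$

Let $\Pi_i$ be the spectral projection of $A$ onto the eigenvalues $\lambda\le1/r_i$. For $r_{i+1}<t\le r_i$ and $\zeta\in\mathcal C$,

$$\Big|\frac{t\lambda}{\zeta+t\lambda}-1_{\{\lambda>1/r_i\}}\Big|\le C|\zeta|\frac{t\lambda}{(1+t\lambda)^2}.$$

We replace $tA(\zeta+tA)^{-1}$ by $I-\Pi_i$ in (3.2). With $X(t)=A_he^{-tA_h}P_hD_h$, this gives

$$\|E_h(t)g\|\le Ch^2\|A(I+tA)^{-2}g\|+\|X(t)g\|+\|X(t)\Pi_ig\|. \tag{3.4}$$

By (2.5) and (2.8), $\int_0^\infty t\|X(t)w\|^2dt\le Ch^4\|w\|^2$ for every $w\in L^2(\Omega)$. Hence the first two terms contribute $Ch^4\|g\|^2$ to (3.3).

For the third term we use the dyadic argument of the Rademacher–Menshov theorem. Write $\Pi_ig=g^0+\dots+g^i$, with the orthogonal pieces $g^0=\Pi_0g$ and $g^l=(\Pi_l-\Pi_{l-1})g$. For $i<n$, the set $\{0,\dots,i\}$ is a disjoint union of blocks $\{k2^\nu,\dots,(k+1)2^\nu-1\}$, with at most one block for each level $0\le\nu\le\log_2n$. If $g^B$ denotes the sum of the pieces in a block $B$, then

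$$\|X(t)\Pi_ig\|^2\le(1+\log_2n)\sum_\nu\ \sum_{B\text{ of level }\nu}\|X(t)g^B\|^2 .$$

The right-hand side does not depend on $i$, and $\sum_B\|g^B\|^2\le\|g\|^2$ on each level. Integration yields (3.3). □

For $s>0$ the switching functions are Lipschitz. Condition (1.2) then restricts how their small values are spread over $(0,T)$, and this is the origin of the exponent $q$.

**LEMMA 3.4.** *Let $0<s<2-\gamma$, $F\in L^\infty(Q)$, $u\in U_{\rm ad}$ and $v=u-\bar u$. Then*

$$\Big|\int_QF\,(S_h-S)(v\cdot g)\Big|\le C\|F\|_{L^\infty(Q)}\Big(h^{\frac{q(1+\gamma)}2}\|S(v\cdot g)\|_Q+h^{\frac q{2-\gamma}}J'(\bar u)v+h^q\|v\|_1\Big).$$

*Proof.* Assume $\|F\|_{L^\infty(Q)}=1$, put $\theta=s/2\in(0,1)$, and fix $j$. The $j$th contribution to the integral is $\int_0^Tpv_j\,dt$, where

$$p(t)=\int_t^T\big(F(t'),E_h(t'-t)g_j\big)\,dt'.$$

Since $|x/(\zeta+x)|\le Cx^\theta$ on $\mathcal C$, formula (3.2) gives $\|E_h(t)g_j\|+t\|E_h'(t)g_j\|\le Ch^2t^{\theta-1}$. Consequently,

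$$|p(t+\delta)-p(t)|\le Ch^2\Big(\int_0^{2\delta}\rho^{\theta-1}d\rho+\delta\int_\delta^\infty\rho^{\theta-2}d\rho\Big)\le Ch^2\delta^\theta .$$

Take successive differences of the piecewise linear interpolants of $p$ on the grids of width $r_0,\dots,r_n$. We obtain $p=\sum_{i=0}^np_i+\tilde p$, with $p_i(T)=0$ and

$$|p_i|+r_i|p_i'|\le Ch^2r_i^\theta,\qquad|\tilde p|\le Ch^2r_n^\theta .$$

Next, $\bar\varphi=S^*\bar F$ for a bounded function $\bar F$, and $\|Ae^{-tA}g_j\|\le Ct^{\theta-1}$. Hence

$$\bar\psi_j'(t)=-(\bar F(t),g_j)+\int_t^T\big(\bar F(t'),Ae^{-(t'-t)A}g_j\big)\,dt'$$

is bounded. The cutoff $\chi_i=(1-|\bar\psi_j|/r_i)^+$ thus satisfies $|\chi_i'|\le C/r_i$ and $0\le1-\chi_i\le|\bar\psi_j|/r_i$. By (1.2), it vanishes outside a set of measure $Kr_i^\gamma$, so

$$\|(p_i\chi_i)'\|_{L^2(0,T)}\le Ch^2r_i^{\theta-1+\gamma/2}.$$

Apply (2.7) to $p_i\chi_i$ and (2.1) to $p_i(1-\chi_i)$. As $\theta-1+\gamma/2<0$, the geometric sums are dominated by their last terms:

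$$\Big|\int_0^Tpv_j\,dt\Big|\le Ch^2r_n^\theta\Big(r_n^{\gamma/2-1}\|S(v\cdot g)\|_Q+r_n^{-1}J'(\bar u)v+\|v\|_1\Big).$$

Choose $r_n$ comparable to $h^{q(1-\gamma)/(2-\gamma)}$. By (1.4), $h^2r_n^\theta$ is then comparable to $h^q$, and the claim follows. □

*Proof of Theorem 3.1.* Let $v=\bar u_\sigma-\bar u$, and let $y^\sigma,\varphi^\sigma$ be the continuous state and adjoint state of $\bar u_\sigma$. Then $\varphi^\sigma=S^*F$ and $\bar\varphi_\sigma=S_\sigma^*F_\sigma$, where

$$F=\partial_yL(y^\sigma)-\partial_yf(y^\sigma)\varphi^\sigma,\qquad F_\sigma=\partial_yL(\bar y_\sigma)-\partial_yf(\bar y_\sigma)\bar\varphi_\sigma .$$

The functions $F$ are bounded in $L^\infty(Q)$ uniformly in $\sigma$. Put $\xi=\bar\varphi_\sigma-S_\sigma^*F=S_\sigma^*(F_\sigma-F)$. By (A2), (2.5) and the boundedness of $\bar y_\sigma$,

$$\|F_\sigma-F+\partial_yf(\bar y_\sigma)\xi\|_Q\le C\varepsilon .$$

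The discrete Gronwall inequality gives $\|\xi\|_Q\le C\varepsilon$, and therefore $\|F-F_\sigma\|_Q\le C\varepsilon$.

Set $\mathcal E=J'(\bar u)v+\|y^\sigma-\bar y\|_Q^2$. Since $y^\sigma\to\bar y$ uniformly, (2.3) and (2.4) imply

$$c\,\mathcal E\le[J'(\bar u_\sigma)-J_\sigma'(\bar u_\sigma)]v=\int_QF\,(S-S_\sigma)(v\cdot g)+\int_Q(F-F_\sigma)\,S_\sigma(v\cdot g).$$

By (2.5) and (2.7), the last integral is at most $C\varepsilon(\mathcal E^{1/2}+\varepsilon)$.

If $\gamma=s=0$, the first integral is at most $C\varepsilon$ by (2.5). Hence $\mathcal E\le C\varepsilon$, which is the estimate of [3]. In the other cases put $\eta=\Lambda_\sigma\eta_\sigma$, and note that $\varepsilon^2\le C\eta^{1+\gamma}$. Lemmas 3.2–3.4 give

$$c\,\mathcal E\le C\eta\|v\|_1+C\eta^{\frac{1+\gamma}2}\mathcal E^{1/2}+Ch^{\frac q{2-\gamma}}\mathcal E+C\eta^{1+\gamma}.$$

We apply (2.6), with $\delta$ a large multiple of $\eta$, and Young's inequality. This yields $\mathcal E\le C\eta^{1+\gamma}$. The state estimate now follows from (2.5), and the control estimate from (2.6) with $\delta=\eta$. □

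## 4. Lower bounds for the errors.

From now on we consider the model problem

$$\Omega=(0,\pi),\quad A=-\partial_x^2,\quad f=0,\quad y_0=0,\quad m=1,\quad-1\le u\le1,\quad L=\tfrac12(y-y_d)^2, \tag{4.1}$$

on uniform meshes with $h=\pi/M$ and $\tau=T/N_\tau$. If $g\ne0$ and $y_d$ are bounded, then (A1)–(A3) hold, the solution is unique, and (2.2) holds for all directions with $\delta_0=1$.

**THEOREM 4.1.** *Let either $0\le\gamma<1$ and $0\le s<2-\gamma$, or $\gamma=1$ and $s=0$. Consider any sequence of uniform meshes with $h,\tau\to0$ and any positive numbers $\vartheta_\sigma\to0$. In the logarithmic case, assume that $\tau/h^2$ does not converge to $1/6$.*

*Then there exist $g\in C(\bar\Omega)\cap\dot H^s$ and $y_d\in L^\infty(Q)$ with the following properties. The solution $\bar u$ of the model problem is bang-bang and satisfies (1.2). For infinitely many meshes of the sequence, $(\mathrm P_\sigma)$ has a unique solution, and*

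$$\|\bar y_\sigma-\bar y\|_Q\ge\vartheta_\sigma\,\eta_\sigma^{\frac{1+\gamma}2},\qquad\|\bar u_\sigma-\bar u\|_1\ge\vartheta_\sigma\,\eta_\sigma^\gamma. \tag{4.2}$$

*For $\gamma=1$, the switching function is $\bar\psi(t)=(T-t)(t-T/2)$.*

The numbers $\vartheta_\sigma$ may decay arbitrarily slowly. Hence no rate of smaller order than $\eta_\sigma^{(1+\gamma)/2}$, respectively $\eta_\sigma^\gamma$, is valid for all these problems, even with a constant depending on the problem.

Let $e_k=\sqrt{2/\pi}\sin kx$. The mass and stiffness matrices are diagonalized by the discrete sine transform. Therefore the functions $P_he_k$, $1\le k<M$, are orthogonal eigenfunctions of $A_h$, with eigenvalues

$$\mu_k=\frac6{h^2}\,\frac{1-\cos kh}{2+\cos kh}=k^2+\frac{k^4h^2}{12}+O(k^6h^4),\qquad\mu_k\ge k^2 .$$

The numbers $\rho_k=\|P_he_k\|^2$ satisfy $1-\rho_k=\|(I-P_h)e_k\|^2\le Ck^4h^4$.

**Remark 4.2.** *For the model problem, (3.1) holds with $\Lambda_\sigma=1$.* Indeed, $P_hD_he_k=(\mu_k^{-1}-k^{-2})P_he_k$, and $\Pi_{n-1}$ involves only frequencies $k<M$. So $\|X(t)\Pi_ig\|\le\|X(t)\Pi_{n-1}g\|$ in (3.4), and the dyadic argument is not needed. The hypotheses on $\bar u_\sigma$ and $\bar y_\sigma$ are not needed either, since (2.3) holds globally and $F-F_\sigma=y^\sigma-\bar y_\sigma$.

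The proof of Theorem 4.1 uses perturbations of the adjoint state that leave the continuous switching function unchanged but alter the discrete one. We construct them in two lemmas. A proposition then produces a large error on one mesh, and the theorem follows by a gliding hump argument.

For a continuous function $\xi$, let $\xi^\tau$ be the step function equal to $\xi(t_{l-1})$ on $I_l$. For a step function $w$, let $\tilde w$ be the continuous piecewise linear function with $\tilde w^\tau=w$ and $\tilde w(T)=0$. If $\xi$ is Lipschitz, $\xi(T)=0$ and $k<M$, we define the step function $\mathcal D_k\xi$ by

$$\big(S_\sigma^*[(-\xi'+k^2\xi)e_k],\,e_{k'}\big)=\delta_{kk'}\,(\xi^\tau+\mathcal D_k\xi),\qquad1\le k'<M .$$

Finally, put $\kappa=\tau/2-h^2/12$.

**LEMMA 4.3.** *The function $w=\mathcal D_k\xi$ satisfies $|\tilde w'|\le C_k\varepsilon\|\xi'\|_{L^\infty}$. Suppose moreover that $\lambda=k^2\le1/\varepsilon$ and $|\xi^{(\nu)}|\le C_0\lambda^{\nu-1}$ for $\nu=0,1,2$. Then*

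$$\mathcal D_k\xi(t)=-\frac\tau2\lambda\xi(t)+\kappa\lambda^2\int_t^Te^{-\lambda(t'-t)}\xi(t')\,dt'+O(\varepsilon^2\lambda), \tag{4.3}$$

*with a constant depending only on $C_0$.*

*Proof.* On $I_l$, write the discrete solution as $(\xi(t_{l-1})+d_l)P_he_k$. Then $\mathcal D_k\xi=\rho_kd_l-(1-\rho_k)\xi^\tau$ on $I_l$, $d_{N_\tau+1}=0$, and

$$\frac{d_l-d_{l+1}}\tau+\mu_kd_l=R_l:=\frac\lambda\tau\int_{I_l}\xi\,dt-\mu_k\xi(t_{l-1}). \tag{4.4}$$

Backward induction gives $|d_l|\le\mu_k^{-1}\max_i|R_i|$, and hence $|d_l-d_{l+1}|\le2\tau\max_i|R_i|$. Since $|R_l|\le C_k\varepsilon\|\xi'\|_{L^\infty}$, the first claim follows.

Under the additional assumptions, put

$$R(t)=\frac\tau2\lambda\xi'(t)-\frac{h^2}{12}\lambda^2\xi(t),\qquad d(t)=\int_t^Te^{-\lambda(t'-t)}R(t')\,dt'.$$

Taylor's formula gives $R_l=\tau^{-1}\int_{I_l}R\,dt+O(\varepsilon^2\lambda^2)$. We also have $-d'+\lambda d=R$, $|d|\le C\varepsilon$ and $|d'|\le C\varepsilon\lambda$. So the values $d(t_{l-1})$ satisfy (4.4) up to a residual $O(\varepsilon^2\lambda^2)$.

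The same induction yields $d_l=d(t)+O(\varepsilon^2\lambda)$ on $I_l$. The terms containing $1-\rho_k$ are also $O(\varepsilon^2\lambda)$. An integration by parts in $d$ gives (4.3). □

**LEMMA 4.4.** *Suppose that $|\kappa|\ge\kappa_0\varepsilon$ with $\kappa_0>0$. There are constants $R_0\ge3$ and $c_*,C_*>0$, depending only on $\kappa_0$, with the following property. Let finitely many points $\theta_i=\theta_0+2ri$, $i=0,1,\dots$, be given, with $B_i=(\theta_i-r,\theta_i+r)\subset(0,T)$. Let $k\ge2$ and $n\ge1$ be integers such that*

$$k^2r\ge R_0,\qquad R_0\,\varepsilon\,9^nk^2\le1. \tag{4.5}$$

*Then there are sine polynomials $G(x)$ and $\Phi(x,t)$, with frequencies in $[k,M)$, such that $\Phi$ is smooth, its support in time is a compact subset of $\bigcup_i(\theta_i,\theta_i+r)$, and*

$$|G|\le2,\qquad|\partial_t\Phi+\partial_x^2\Phi|\le C_*,\qquad(\Phi(t),G)=0\quad\forall t .$$

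*The function $p=\big(S_\sigma^*(-\partial_t\Phi-\partial_x^2\Phi),G\big)$ satisfies*

$$|p|\le C_*\varepsilon\sqrt n\ \text{ on }(0,T),\qquad(-1)^ip(t)\ge c_*\varepsilon\sqrt n\ \text{ if }|t-\theta_i|\le9^{-n}k^{-2}. \tag{4.6}$$

*Proof.* Put $k_j=3^jk$ and $\lambda_j=k_j^2$. Following Salem and Zygmund [12], take the imaginary Riesz product

$$G=\operatorname{Im}\prod_{j=0}^n\Big(1+\frac{\mathrm i\,e_{k_j}}{\sqrt{n+1}}\Big).$$

Then $|G|\le(1+\frac1{n+1})^{(n+1)/2}<2$. Only products of an odd number of sines occur, so $G$ is a sine polynomial. Its frequencies lie in $[k,\frac32k_n]$, and they are smaller than $M$ by (4.5). Since expansions in base $3$ with digits $0,\pm1$ are unique, $(G,e_{k_j})=(n+1)^{-1/2}$ for $0\le j\le n$.

Fix a nonnegative function $\phi\in C_c^\infty(2,3)$, $\phi\ne0$, and define

$$\Phi=\operatorname{sign}\kappa\sum_{j=0}^{n-1}\sum_i(-1)^i\lambda_j^{-1}\phi\big(\lambda_j(t-\theta_i)\big)\,(e_{k_j}-e_{k_{j+1}}).$$

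Clearly $(\Phi(t),G)=0$. The terms have pairwise disjoint supports in time, which gives the bound for $\partial_t\Phi+\partial_x^2\Phi$.

For each $j$ we apply (4.3) to the whole sum over $i$, once with $\lambda=\lambda_j$ and once with $\lambda=9\lambda_j$. The sampled terms $\xi^\tau$ cancel, and we find

$$\sqrt{n+1}\,p(t)=\operatorname{sign}\kappa\sum_{j=0}^{n-1}\sum_i(-1)^i\,[4\tau\phi+\kappa H]\big(\lambda_j(t-\theta_i)\big)+O(\varepsilon^2\lambda_n),$$

$$H(x)=\int_0^\infty(e^{-\rho}-81e^{-9\rho})\,\phi(x+\rho)\,d\rho .$$

We have $|H(x)|\le Ce^{-|x|}$. Since $81e^{-8}<1$, we also have $H\ge H_0>0$ on $[-1,1]$. By (4.5), the remainder is at most $C\varepsilon/R_0$.

For fixed $j$, the arguments $\lambda_j(t-\theta_i)$ are $2R_0$-separated. Each inner sum is therefore $O(\varepsilon)$, which proves the upper bound in (4.6).

If $|t-\theta_i|\le1/\lambda_n$, all the terms $4\tau\phi$ vanish. For each $j$, the point $\theta_i$ contributes at least $|\kappa|H_0$ to $(-1)^i\sqrt{n+1}\,p(t)$. The other points contribute at most $C|\kappa|e^{-R_0}$ in absolute value. Taking $R_0$ large proves the lower bound. □

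We pass to a subsequence of meshes on which one of the following alternatives holds:

- (a) we are in the logarithmic case, and $|\kappa|\ge\kappa_0\varepsilon$;
- (b) we are not in the logarithmic case, and $\tau/h^q\to0$;
- (c) we are not in the logarithmic case, and $\tau\ge ch^q$.

In (b) we have $|\kappa|\ge\varepsilon/24$ on fine meshes, so Lemma 4.4 is available. In (c) that lemma is not used, and we set $R_0=3$. Define

$$t^*=T,\quad\psi^*(t)=T-t\quad\text{if }\gamma<1;\qquad t^*=T/2,\quad\psi^*(t)=(T-t)(t-T/2)\quad\text{if }\gamma=1 .$$

We call $(g,\varphi)$ a *simple pair* if the following conditions hold:

- $g$ and $\varphi=\sum_k\xi_k(t)e_k$ are finite sine sums, with $\xi_k$ Lipschitz and $\xi_k(T)=0$;
- $(g,e_1)=1$, and $\varphi=\psi^*e_1$ for $t$ near $t^*$;
- $\psi=(\varphi,g)$ has finitely many zeros, and $\psi=\psi^*$ if $\gamma=1$.

With such a pair we associate

$$b=-\partial_t\varphi-\partial_x^2\varphi,\qquad\bar u=-\operatorname{sign}\psi,\qquad y_d=S(\bar ug)-b. \tag{4.7}$$

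By convexity, $\bar u$ solves the model problem with data $g$ and $y_d$. Its adjoint state is $\varphi$.

**PROPOSITION 4.5.** *There is a constant $C_1$ with the following property. For every simple pair $(g,\varphi)$ and every sufficiently small $a>0$, there is $c>0$ such that each sufficiently fine mesh of the subsequence admits a simple pair $(\hat g,\hat\varphi)$ satisfying:*

1. *$\|\hat g-g\|_{L^\infty(\Omega)}+\|\hat g-g\|_{\dot H^s}\le C_1\sqrt a$.*
2. *$\hat\varphi=\varphi$ and $\hat\psi=\psi$ for $|t-t^*|\ge3a$, and $|\hat b|\le C_1$ for $|t-t^*|<3a$.*
3. *If $\gamma<1$, then $\operatorname{meas}(\{|\hat\psi|\le\delta\}\setminus\{|\psi|\le\delta\})\le C_1a^{1-\gamma}\delta^\gamma$ for all $\delta>0$.*
4. *For the problem associated with $(\hat g,\hat\varphi)$, the state and control errors on this mesh are at least $c\,\eta_\sigma^{(1+\gamma)/2}$ and $c\,\eta_\sigma^\gamma$.*

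*Proof.* Here $C$ and $c$ may depend on $(g,\varphi)$ and $a$, whereas $C_1$ may not. Take $a<\min\{1,T/6\}$ so small that $\varphi=\psi^*e_1$ for $|t-t^*|\le3a$. Put

$$\eta=a\eta_\sigma\ \text{ in (a)},\qquad\eta=ah^q\ \text{ in (b)},\qquad\eta=a\tau\ \text{ in (c)}.$$

In all cases $\eta\ge c\eta_\sigma$, $\tau\le C\eta$ and $\varepsilon=o(\eta^{(1+\gamma)/2})$. In (b) and (c), the last relation uses $q(1+\gamma)<4$.

*Part I: the discrete switching function.* The new pair will have the form

$$\hat g=g+\beta G,\qquad\hat\varphi=\varphi+(\hat\psi-\psi)e_1+\Phi,\qquad\beta=\frac{2\eta}{c_*\varepsilon\sqrt n}.$$

In (a) and (b), $G$ and $\Phi$ come from Lemma 4.4, with $k$ larger than all frequencies of $g$ and $\varphi$. In (c) we take $G=\Phi=p=0$ and $n=1$. The Lipschitz constant of $\hat\psi$ will be bounded independently of $\sigma$. By orthogonality, $(\hat\varphi,\hat g)=\hat\psi$. By (4.6), $|\beta p|\le C\eta$.

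Let $\bar u,\bar y,\bar u_\sigma,\bar y_\sigma$ refer to the new problem, and put $v=\bar u_\sigma-\bar u$ and $\Delta=\|\bar y_\sigma-\bar y\|_Q$. The discrete adjoint state is $S_\sigma^*(\hat b+\bar y_\sigma-\bar y)$. Hence

$$\bar\psi_\sigma=\hat\psi^\tau+\beta p+w,\qquad w=w_0+w_1,\qquad w_1=\big(S_\sigma^*(\bar y_\sigma-\bar y),\hat g\big). \tag{4.8}$$

The function $w_0$ collects the terms $\mathcal D_k$ of the finitely many old frequencies. Lemma 4.3 gives $|\tilde w_0'|\le C\varepsilon$. Testing the backward scheme with the differences of consecutive values gives $\|\tilde w_1'\|_{L^2(0,T)}\le\|\hat g\|\Delta$.

The function $z=(S(v\hat g),e_1)$ solves $z'+z=v$, $z(0)=0$. Using (2.5), we conclude that

$$\|\tilde w'\|_{L^2(0,T)}+\|z\|_{L^2(0,T)}\le C(\Delta+\varepsilon). \tag{4.9}$$

For $r\le1$ and $\zeta_i(t)=(1-|t-\theta_i|/r)^+$, an integration by parts gives

$$\Big|\int_0^Tv\zeta_i\,dt\Big|\le Cr^{-1/2}\|z\|_{L^2(B_i)}. \tag{4.10}$$

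The optimality conditions imply $\int\bar\psi_\sigma v\le0\le\int\hat\psi v$. Moreover, $\int w_1v=\int_Q(\bar y_\sigma-\bar y)S_\sigma(v\hat g)\ge\Delta^2-C\varepsilon\Delta$. Therefore

$$\Delta^2-C\varepsilon\Delta\le\int_0^T(\hat\psi-\hat\psi^\tau-\beta p-w_0)v\,dt\le C\eta\|v\|_1+\Big|\int_0^T(\tilde w_0-\tilde w_0')z\,dt\Big|.$$

The last integral is at most $C\varepsilon(\Delta+\varepsilon)$, and so $\Delta^2\le C\eta\|v\|_1+C\varepsilon^2$. Both inequalities of statement 4 will thus follow from

$$\Delta+\varepsilon\ge c\,\eta^{\frac{1+\gamma}2}. \tag{4.11}$$

*Part II: the case $\gamma=1$.* Keep $\hat\psi=\psi^*$, and use the single point $\theta_0=T/2$ with $r=a$. Let $k=\lceil\varepsilon^{-1/8}\rceil$, and let $n$ be the largest integer with $9^nk^2\le\varepsilon^{-1/2}$. On fine meshes, (4.5) holds and $n\ge|\log\varepsilon|/10$. So $\beta$ is at most a fixed multiple of $a$, the new pair is simple, and statements 1 and 2 hold. Furthermore, $\beta p\ge2\eta$ for $|t-\theta_0|\le\sqrt\varepsilon$.

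If $\|w\|_{L^\infty}>\eta/2$, then (4.11) follows from (4.9), because $\tilde w(T)=0$.

Otherwise, since $\tau=o(\eta)$, we have $\bar\psi_\sigma\ge\psi^*+\beta p-\eta$. This is positive on $(\theta_0-\eta/T,\theta_0+\sqrt\varepsilon)$. It is also positive on $[\theta_0+\sqrt\varepsilon,\theta_0+a)$, where $\psi^*\ge c\sqrt\varepsilon$. Hence $\bar u_\sigma=-1$ on both intervals, whereas $\bar u=1$ to the left of $\theta_0$. It follows that $v\le0$ on $B_0$ and $v=-2$ on $(\theta_0-\eta/T,\theta_0)$. Now (4.9) and (4.10) give (4.11).

*Part III: the construction for $\gamma<1$.* Let $r$ and $\ell$ be the smallest multiples of $\tau$ such that

$$r\ge\eta^{\frac{1-\gamma}{2-\gamma}},\qquad\ell\ge\frac1{100R_0}\,\eta^{\frac1{2-\gamma}},$$

and let $N=\lfloor ar^{\gamma-1}/8\rfloor$. As the mesh is refined, $\ell/\eta$, $\ell/\tau$ and $N$ tend to infinity. In particular, $r$ and $\ell$ are at most twice their lower bounds, and $\ell/r\le\eta^{\gamma/(2-\gamma)}/(50R_0)$.

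Since $4Nr\le a/2$, we can choose nodes $\theta_i=\theta_0+2ri$, $0\le i<2N$, such that all $B_i$ lie in $(T-\frac52a,T-\frac32a)$. Put

$$Z_i=[\theta_i-\ell,\theta_i+\ell],\qquad Z=\bigcup_iZ_i,\qquad W=(T-3a,T-a).$$

We set $\hat\psi=\psi$ outside $W$, and

$$\hat\psi(t)=\min\{T-t,\ \eta+8\operatorname{dist}(t,Z)\}\quad\text{on }W\setminus Z .$$

On $Z_i$ the definition depends on the case.

- In (a) and (b), $\hat\psi=\eta$ for odd $i$, and $\hat\psi=\max\{-\eta,\ \eta-\operatorname{dist}(t,\partial Z_i)\}$ for even $i$.
- In (c), $\hat\psi$ is linear on each half cell. It equals $\eta$ at the endpoints of $Z_i$, $(-1)^i\eta$ at the interior nodes, and $-(-1)^i\eta$ at the midpoints of the cells.

The function $\hat\psi$ is continuous, has finitely many zeros, and has Lipschitz constant at most $8$ on $W$.

In (a) and (b), take $k=\lceil(R_0/r)^{1/2}\rceil$. Then $k\to\infty$, $k^2\le2R_0/r$ and $18k^2\ell\le1$.

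In (a), let $n$ be the largest integer with $2\ell\,9^nk^2\le1$. Then (4.5) holds, because $\varepsilon=o(\ell)$. The bound for $\ell/r$ gives $n\ge c_\gamma|\log\varepsilon|$, with $c_\gamma>0$ depending only on $\gamma$. Hence $\beta$ is at most a fixed multiple of $a$.

In (b), let $n=1$. Then (4.5) holds, because $r\ge\sqrt\eta$ and $q<4$. The norms of $\beta G$ in $L^\infty(\Omega)$ and $\dot H^s$ are at most a fixed multiple of

$$h^{-2}\eta\,r^{-s/2}\le h^{-2}\eta^{2/q}=a^{2/q}\le\sqrt a .$$

Thus, in all three cases, the new pair is simple and statements 1 and 2 hold. In (a) and (b) we also have

$$(-1)^i\beta p\ge2\eta\quad\text{for }|t-\theta_i|\le2\ell. \tag{4.12}$$

The set in statement 3 is contained in the union of $Z\cap\{|\hat\psi|\le\delta\}$ and $\{t\in W:0<\operatorname{dist}(t,Z)\le\delta\}$. Its measure is at most

$$4N\ell\min\{1,\delta/\eta\}+4N\min\{\delta,r\}+4\min\{\delta,a\}\le4\big(N\ell\eta^{-\gamma}+Nr^{1-\gamma}+a^{1-\gamma}\big)\delta^\gamma .$$

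Here $Nr^{1-\gamma}\le a$. Since $1-(1-\gamma)^2=\gamma(2-\gamma)$, we also have $N\ell\le a\eta^\gamma$. This proves statement 3.

*Part IV: proof of (4.11) for $\gamma<1$.* We claim that

$$(-1)^iw>-\eta\ \text{ on }B_i\quad\Longrightarrow\quad\Big|\int_0^Tv\zeta_i\,dt\Big|\ge\frac\ell2. \tag{4.13}$$

Observe that $\zeta_i\ge1/2$ on $Z_i$.

Let $i$ be even. Then $\hat\psi^\tau+\beta p\ge\eta$ on all of $B_i$. In (c), this holds because all nodal values of $\hat\psi$ in $\bar B_i$ are at least $\eta$. In (a) and (b), it follows from (4.12) where $|t-\theta_i|\le2\ell$, and from $\hat\psi^\tau\ge\min\{a,8\ell\}$ and $\ell/\eta\to\infty$ elsewhere.

By (4.8), $\bar\psi_\sigma>0$ on $B_i$, so $\bar u_\sigma=-1$ there. Hence $v\le0$ on $B_i$, and $v=-2$ on $Z_i\cap\{\hat\psi<0\}$. This set has measure at least $\ell$, which gives (4.13).

Let $i$ be odd. In (a) and (b), $\bar u=-1$ on $B_i$, and $\bar\psi_\sigma<0$ on $Z_i$ by (4.12). So $v\ge0$ on $B_i$ and $v=2$ on $Z_i$, and (4.13) follows.

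In (c), $\bar\psi_\sigma<0$ on every cell of $Z_i$ except possibly the first. Thus $v\ge0$ on $B_i$ outside that cell, and $v=2$ on at least half of each of the other cells of $Z_i$. It follows that $\int v\zeta_i\ge\ell-\frac52\tau\ge\ell/2$. The claim is proved.

Now consider one of the $N$ pairs $B=B_{2j}\cup B_{2j+1}$. If the hypothesis of (4.13) holds on one of its two members, (4.10) gives

$$\|z\|_{L^2(B)}^2\ge c\ell^2r\ge c\eta^2/r .$$

If it fails on both, then $\tilde w$ varies by at least $2\eta$ over $\bar B$, and so $\|\tilde w'\|_{L^2(B)}^2\ge\eta^2/r$. Summing over the pairs and using (4.9), we obtain

$$(\Delta+\varepsilon)^2\ge cN\eta^2/r\ge c\,\eta^2r^{\gamma-2}\ge c\,\eta^{1+\gamma}.$$

This is (4.11). □

*Proof of Theorem 4.1.* Start from the simple pair $(e_1,\psi^*e_1)$ and apply Proposition 4.5 repeatedly. At step $\nu$, first choose $a_\nu\le4^{-\nu}$. Then choose a mesh $\sigma_\nu$, later in the sequence than the previous ones, so fine that $2\vartheta_{\sigma_\nu}$ is smaller than the constant $c$ of that step. Let

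$$X_\nu=(g^\nu,b^\nu,\bar u^\nu)\in L^2(\Omega)\times L^2(Q)\times L^2(0,T)$$

be the resulting data.

Since $P_hg^\nu\ne0$ on the mesh $\sigma_\nu$, the discrete cost is strictly convex on the discrete controls. This remains true for data near $X_\nu$, with $y_d=S(\bar ug)-b$, and the discrete solution depends continuously on these data. Hence (4.2) holds on $\sigma_\nu$ for all data within some distance $\delta_\nu>0$ of $X_\nu$.

By statements 1 and 2, $\|X_\nu-X_{\nu-1}\|\le C\sqrt{a_\nu}$, whatever mesh is chosen. We can therefore also require, when choosing $a_\nu$, that

$$\|X_\nu-X_{\nu-1}\|\le2^{\nu'-\nu}\delta_{\nu'}\quad\text{for }1\le\nu'<\nu .$$

Then $X_\nu$ converges to a limit $(g,b,\bar u)$, which lies within $\delta_\nu$ of $X_\nu$ for every $\nu\ge1$.

Statement 1 gives $g\in C(\bar\Omega)\cap\dot H^s$, and $(g,e_1)=1$. Statement 2 gives $b\in L^\infty(Q)$. It also shows that the functions $\psi^\nu$ are eventually independent of $\nu$ outside any neighbourhood of $t^*$. Their limit is $\bar\psi=(S^*b,g)$. Thus $\bar\psi\ne0$ and $\bar u=-\operatorname{sign}\bar\psi$ almost everywhere, and $\bar u$ solves the model problem with the bounded target $y_d=S(\bar ug)-b$.

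For $\gamma=1$ we have $\bar\psi=\psi^*$, which satisfies (1.2). For $\gamma<1$, statement 3 gives

$$\operatorname{meas}\{|\bar\psi|\le\delta\}\le\Big(T^{1-\gamma}+C_1\sum_\nu a_\nu^{1-\gamma}\Big)\delta^\gamma .$$

So (1.2) holds, and (4.2) holds on every mesh $\sigma_\nu$. □

**Remark 4.6.** The ratio $\tau=h^2/6$ is the one at which $\kappa=0$, that is, at which the leading temporal and spatial errors in the decay rates cancel. It gives no improvement for the class (A1)–(A3). Indeed, if $\tau/h^2\to1/6$, take $A=-2\partial_x^2$. The substitution $t\mapsto2t$ leads to the model problem with limiting ratio $1/3$, and Theorem 4.1 applies.

For this class, and for the parameters of Theorem 4.1, the only gap between the upper and lower bounds is therefore the factor $\log|\log\varepsilon|$ in the logarithmic case. We do not know whether it is needed for general operators and meshes.

## REFERENCES

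[1] L. Bonifacius, K. Pieper, and B. Vexler, *Error estimates for space-time discretization of parabolic time-optimal control problems with bang-bang controls*, SIAM J. Control Optim., 57 (2019), pp. 1730–1756.

[2] E. Casas and M. Mateos, *State error estimates for the numerical approximation of sparse distributed control problems in the absence of Tikhonov regularization*, Vietnam J. Math., 49 (2021), pp. 713–738.

[3] E. Casas, M. Mateos, and A. Rösch, *Error estimates for semilinear parabolic control problems in the absence of Tikhonov term*, SIAM J. Control Optim., 57 (2019), pp. 2515–2540.

[4] N. von Daniels, *Tikhonov regularization of control-constrained optimal control problems*, arXiv:1704.05797.

[5] N. von Daniels and M. Hinze, *Variational discretization of a control-constrained parabolic bang-bang optimal control problem*, J. Comput. Math., 38 (2020), pp. 14–40.

[6] K. Deckelnick and M. Hinze, *A note on the approximation of elliptic control problems with bang-bang controls*, Comput. Optim. Appl., 51 (2012), pp. 931–939.

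[7] A. Domínguez Corella, N. Jork, and V. M. Veliov, *On the solution stability of parabolic optimal control problems*, arXiv:2209.08925.

[8] K. Eriksson and C. Johnson, *Adaptive finite element methods for parabolic problems I: A linear model problem*, SIAM J. Numer. Anal., 28 (1991), pp. 43–77.

[9] F. Fuica and N. Jork, *Error estimates for an unregularized optimal control problem for the stationary Navier–Stokes equations*, arXiv:2605.01633.

[10] N. Jork, *Finite element error analysis of affine optimal control problems*, arXiv:2304.04882.

[11] D. Meidner and B. Vexler, *A priori error estimates for space-time finite element discretization of parabolic optimal control problems. Part I: Problems without control constraints*, SIAM J. Control Optim., 47 (2008), pp. 1150–1177.

[12] R. Salem and A. Zygmund, *On a theorem of Banach*, Proc. Nat. Acad. Sci. U.S.A., 33 (1947), pp. 293–295.

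[13] V. Thomée, *Galerkin Finite Element Methods for Parabolic Problems*, 2nd ed., Springer, Berlin, 2006.
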